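\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\II}{{\mathbb I}}
\newcommand{\IId}{{\mathbb I}^d}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\Arch}{{\mathbb A}}
\newcommand{\Uas}{\mathring{U}^{\alpha}_\infty}
\newcommand{\Wp}{\mathring{W}^1_p}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bW}{{\boldsymbol W}}
\newcommand{\bphi}{{\boldsymbol\varphi}}

\title{Deep ReLU neural networks and mixed smoothness:\\ a short proof of dimension-dependent bounds}
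\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of D\~ung and Nguyen on the approximation by deep ReLU neural networks, in the Sobolev norm $\Wp$, of functions of H\"older--Zygmund mixed smoothness on the $d$-dimensional unit cube. In each term of the Faber series we replace the product by a network whose width depends on the level of the term. The error and the size are then bounded by products of geometric series, and no separate theorem on sparse grids is needed. The argument gives the original dependence on $d$ and removes the factor $\log(\varepsilon^{-1})$, where $\varepsilon$ is the accuracy, from both the size and the depth.
\end{abstract}

\section{Introduction}

The number of weights that a ReLU network needs to approximate a function of $d$ variables depends on the kind of smoothness the function has. For isotropic smoothness $r$, Yarotsky \cite{Ya17} obtained uniform accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-d/r}\log(\varepsilon^{-1}))$ weights, and G\"uhring, Kutyniok and Petersen \cite{GKP20} treated errors in Sobolev norms. For mixed smoothness, sparse grids \cite{BG04} remove $d$ from the power of $\varepsilon$. When $d$ is large, one must then also control the constant in front of this power.

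Networks for functions of mixed smoothness were built by Montanelli and Du \cite{MD19} and by Suzuki \cite{Su19}, with errors in Lebesgue norms. D\~ung and Nguyen \cite{DN21} measured the error in $\Wp$ and made the dependence on $d$ explicit. Their main result \cite[Theorem 4.1]{DN21} concerns the unit ball $\Uas$ of functions of H\"older--Zygmund mixed smoothness $\alpha\in(1,2]$ with zero boundary values. For $\varepsilon$ below an explicit threshold, it provides one architecture $\Arch_\varepsilon$ that achieves accuracy $\varepsilon$ on all of $\Uas$, with depth and size
\begin{equation}\label{eq:old}
L(\Arch_\varepsilon)\le K_2\log d\,\log(\varepsilon^{-1}),\qquad
W(\Arch_\varepsilon)\le K_3B^{-d}\varepsilon^{-\frac1{\alpha-1}}\log(\varepsilon^{-1}).
\end{equation}
Here $\beta>\alpha$ is a free parameter, $K_2=K_2(\alpha)$, $K_3=K_3(\alpha,\beta,p)$, and
\begin{equation}\label{eq:B}
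B:=\big(1-2^{-\frac1{\beta-1}}\big)
\Big((p+1)^{\frac1p}\,2^{\alpha+1}\big(1-2^{-\frac{\beta-\alpha}{\beta-1}}\big)\,d^{-\frac{2\alpha}d}\Big)^{\frac1{\alpha-1}}.
\end{equation}
Later papers treat the uniform norm for $\alpha\le1$ \cite{DNT21}, and obtain faster rates with much deeper networks for Korobov spaces \cite{YL23,LZ25} and for mixed Besov spaces \cite{YF26}. They do not give \eqref{eq:old} with the constant \eqref{eq:B}, and we know of no proof of it other than the original one.

The aim of this paper is a simpler proof. It yields slightly more: for every $\varepsilon>0$,
\[
L(\Arch_\varepsilon)\le 20\,d\log d,\qquad
W(\Arch_\varepsilon)\le K(\alpha)\,B^{-d}\varepsilon^{-\frac1{\alpha-1}}.
\]
The threshold for $\varepsilon$ in \cite{DN21} is exponentially small in $d$, so these bounds imply \eqref{eq:old}; see Corollary~\ref{cor:DN} and Remark~\ref{rem:DN}.

The proof in \cite{DN21} has two stages. The first approximates $f$ by a truncated Faber series on a notched Smolyak grid. Its error and its number of terms are estimated by splitting the index set, counting lattice points with binomial sums, and an induction on $d$ \cite[Theorem 3.1 and Appendix A]{DN21}. The second stage replaces the truncated series by a network, using a product network quoted from \cite{OSZ22} and another error analysis. Our argument differs in three ways.

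Firstly, there is only one stage. Each level of the full Faber series receives a budget, which determines the product network used on that level. A budget below $1$ buys the zero function. Hence one estimate covers both the discarded terms and the retained ones.

Secondly, no lattice points are counted. The budget is the maximum of $d$ exponential functions of the level, one for each partial derivative. To bound the error in $\partial_j$ we keep only the $j$th of them. To bound the size we replace the maximum by a sum. In both cases what remains is a product of geometric series, and these two products make up $B$.

Thirdly, all product networks have the same depth, and only their widths vary. They can be added without padding, and no logarithm arises. We can also afford an exponential loss in $d$ in their error analysis, which makes it short enough to give in full.

The ingredients have precedents. Combining hat functions with product networks is the approach of \cite{MD19,DN21}. The levels that we retain are those of \cite{DN21}; such sets come from energy-norm sparse grids \cite{BG04,GK09,BDSU16}, and singling out one coordinate is a familiar step in estimating the size of hyperbolic crosses, see e.g.\ \cite{DG16}. Schwab and Zech \cite{SZ19} used term-dependent tolerances for polynomial chaos expansions. Petersen and Voigtlaender \cite{PV18} obtained bounded depth without logarithms for isotropic smoothness in Lebesgue norms. The sources of the product network are given before Lemma~\ref{lem:product}. Our contribution is the one-stage argument and the sharper bounds that it gives.

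Section~\ref{sec:nets} fixes the terminology for networks, and Section~\ref{sec:faber} treats the Faber series. Subsection~\ref{sec:upper} proves the main theorem, without using any result of the papers cited above. Subsection~\ref{sec:lower} is an independent complement on lower bounds. Section~\ref{sec:end} contains closing comments.

\medskip\noindent
{\bf Notation.} We write $\II=[0,1]$, $[d]=\{1,\dots,d\}$, $\NN_0=\{0,1,\dots\}$ and $|\bk|_1=\sum_ik_i$. Logarithms are to base $2$, and $C,c$ denote positive absolute constants which may change from line to line. The norm of $L_p(\IId)$ is $\|\cdot\|_p$, and $\partial_j$ is the weak derivative in the $j$th variable. The product of the coordinates of a vector $\by$ is $\Pi(\by)$. For $p=\infty$, the expression $(p+1)^{1/p}$ means $1$.

\section{Deep ReLU neural networks}\label{sec:nets}

We use the model of \cite{DN21}, in which only consecutive layers are connected. The function $\sigma(t)=\max\{t,0\}$ acts on vectors coordinatewise.

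\begin{definition}
A network $\Phi$ of depth $L=L(\Phi)\ge2$ is a sequence of affine maps $T_\ell\bz=\bW^\ell\bz+\bb^\ell$, $\ell=1,\dots,L$, of matching dimensions. Its output is
\[
\Phi(\bx)=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1(\bx).
\]
Its size $W(\Phi)$ is the number of nonzero entries in all the $\bW^\ell$ and $\bb^\ell$. An architecture $\Arch$ is a network with entries in $\{0,1\}$. A network has the architecture $\Arch$ if it has the same dimensions and its entries vanish wherever those of $\Arch$ do.
\end{definition}

Two rules follow at once from the definition.

\emph{Composition.} If the outputs of a network are nonnegative, then $\sigma$ does not change them. Appending the layers of a second network therefore computes the composition. Depths add and sizes add.

\emph{Parallelization.} Networks of equal depth can be run side by side by means of block matrices, and their sizes add. If their outputs are scalar, any linear combination of them can be formed in the last layer. All these combinations have a common architecture, whose size is at most the sum of the sizes.

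\section{Function spaces and Faber series}\label{sec:faber}

\subsection{Function spaces}

Put $\Delta_h^2f(x)=f(x+2h)-2f(x+h)+f(x)$. The class $\Uas$ consists of the continuous functions $f$ on $\IId$ that vanish on the boundary and satisfy
\begin{equation}\label{eq:class}
\Big|\Big(\prod_{i\in u}\Delta^2_{h_i}\Big)f(\bx)\Big|\le\prod_{i\in u}h_i^\alpha
\qquad(u\subset[d],\ h_i>0)
\end{equation}
whenever the left side is defined. Here $\Delta_{h_i}^2$ acts in the $i$th variable. For $1\le p\le\infty$, the Sobolev space $\Wp$ of functions with zero trace is normed by the $\ell_p$-norm of the vector $(\|\partial_jf\|_p)_{j\in[d]}$. In particular,
\begin{equation}\label{eq:norm}
\|f\|_{\Wp}\le d\max_{j\in[d]}\|\partial_jf\|_p.
\end{equation}

\subsection{Faber series with an approximate product}

Let $\varphi(x)=\sigma(x)-2\sigma(x-1)+\sigma(x-2)$ be the hat function supported on $[0,2]$. For a level $\bk\in\NN_0^d$, let $Z(\bk)$ be the set of the $2^{|\bk|_1}$ vectors $\bs\in\NN_0^d$ with $s_i<2^{k_i}$ for all $i$. For $\bs\in Z(\bk)$ put
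\[
\bphi_{\bk,\bs}(\bx):=\big(\varphi(2^{k_i+1}x_i-2s_i)\big)_{i\in[d]}\in\IId,
\]
\[
\lambda_{\bk,\bs}(f):=\Big(\prod_{i=1}^d\big(-\tfrac12\Delta^2_{2^{-k_i-1}}\big)\Big)f\,(2^{-k_1}s_1,\dots,2^{-k_d}s_d).
\]
Call a function on a unit cube \emph{admissible} if it is Lipschitz and vanishes whenever one of its arguments is zero. For an admissible $E$ on $\IId$ define
\[
q_\bk(f,E):=\sum_{\bs\in Z(\bk)}\lambda_{\bk,\bs}(f)\,E\circ\bphi_{\bk,\bs}.
\]
This function is Lipschitz, vanishes on the boundary of $\IId$, and depends linearly on $E$. The choice $E=\Pi$ gives the terms of the classical Faber series.

\begin{lemma}\label{lem:faber}
Let $f\in\Uas$. Then $f=\sum_{\bk\in\NN_0^d}q_\bk(f,\Pi)$, where the partial sums over the cubes $\{0,\dots,m-1\}^d$ converge uniformly. For every admissible $E$, $j\in[d]$ and $1\le p\le\infty$,
\begin{equation}\label{eq:block}
\|\partial_jq_\bk(f,E)\|_p\le 2^{1-(\alpha+1)d}\;2^{k_j-\alpha|\bk|_1}\,\|\partial_jE\|_p .
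\end{equation}
\end{lemma}

\begin{proof}
Let $J_k$ be piecewise linear interpolation on $\II$ with mesh $2^{-k}$. For a univariate $u$, the function $(J_{k+1}-J_k)u$ vanishes at the points $2^{-k}s$ and equals $-\frac12\Delta^2_{2^{-k-1}}u(2^{-k}s)$ at $2^{-k}(s+\frac12)$. Hence $q_\bk(f,\Pi)=\bigotimes_i(J_{k_i+1}-J_{k_i})f$. Since $J_0$, applied in any variable, annihilates $f$, the partial sums telescope to $J_m^{\otimes d}f$. These interpolants tend to $f$ uniformly.

Now tile $\IId$ by boxes with sides $2^{-k_i-1}$, $i\in[d]$. On each box all terms of $q_\bk(f,E)$ but one vanish, because $E$ is admissible. In that term, $\bphi_{\bk,\bs}$ maps the box affinely onto $\IId$, with slope $\pm2^{k_i+1}$ in the $i$th coordinate. So the $L_p$-norm of $\partial_jq_\bk(f,E)$ for the normalized measure on the box is $|\lambda_{\bk,\bs}(f)|\,2^{k_j+1}\|\partial_jE\|_p$. By \eqref{eq:class} we have $|\lambda_{\bk,\bs}(f)|\le2^{-(\alpha+1)d-\alpha|\bk|_1}$, and \eqref{eq:block} follows.
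\end{proof}

\section{Approximation by deep ReLU neural networks}

\subsection{Upper bounds}\label{sec:upper}

We begin with a version of the standard product network. Squaring by means of sawtooth functions is due to Yarotsky \cite{Ya17}, who built on Telgarsky \cite{Te15}. Derivative bounds and binary trees of products appear in \cite{SZ19,OSZ22}; see also \cite{GKP20} and \cite[Section 7.2]{PZ24}. Trading depth for width in this construction is done in \cite{LSYZ21} and, with derivatives, in \cite[Lemmas 3.2--3.5]{HY21}.

\begin{lemma}\label{lem:product}
For integers $d,M\ge2$ there is an explicit network of depth $(8d+2)\lceil\log d\rceil$ and size at most $Cd^2M$ whose output $P_M$ is admissible on $\IId$ and satisfies
\[
\|\partial_j(\Pi-P_M)\|_\infty\le M^{-2d},\qquad j\in[d].
\]
\end{lemma}

\begin{proof}
Put $n=4d$ and $\delta=M^{-n}$.

\emph{The square.} Let $w(t)=t(1-t)$. Let $v$ and $g$ be the piecewise linear functions on $\II$ with knots $i/M$ and values $v(i/M)=w(i/M)$ and $g(i/M)=i\bmod2$. Between two neighboring knots,
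\[
w(t)-v(t)=\Big(t-\frac iM\Big)\Big(\frac{i+1}M-t\Big)=M^{-2}w(g(t)).
\]
Write $g_r$ for the $r$th iterate of $g$. Applying this identity $n$ times gives
\[
S(t):=t-\sum_{r=0}^{n-1}M^{-2r}v(g_r(t))=t^2+R(t),\qquad R:=M^{-2n}\,w\circ g_n .
\]
As $v,R\ge0$, we have $0\le S\le1$. The functions $w$, $v$, $g$ have Lipschitz constants $1$, $1-1/M$, $M$. Thus $R$ is $\delta$-Lipschitz. The sum over $r$ has Lipschitz constant at most $(1-1/M)\sum_{r<n}M^{-r}<1$, so $S$ is increasing.

To compute $S(t)$, start from $(t,t)$, apply the maps $(z,z')\mapsto(g(z),\,z'-M^{-2r}v(z))$ for $r=0,\dots,n-1$, and take the second coordinate. All values that occur are nonnegative. Each map is linear in the hidden nodes $\sigma(z')$ and $\sigma(z-i/M)$, $0\le i<M$. Hence $S$ is computed with depth $2n$ and size at most $CnM$.

\emph{Two factors.} For $x,y\in\II$ put
\[
\mu(x,y):=S\Big(\frac{x+y}2\Big)-S\Big(\frac{|x-y|}2\Big).
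\]
This function is symmetric and admissible, takes values in $\II$, and is computed with depth $2n+2$ and size at most $CnM$. Its error
$\rho(x,y):=\mu(x,y)-xy=R(\frac{x+y}2)-R(\frac{|x-y|}2)$
is $\delta$-Lipschitz in each variable.

\emph{Many factors.} Define admissible functions $Q_\nu:\II^{2^\nu}\to\II$ by $Q_0(y)=y$ and $Q_{\nu+1}(\by,\bz)=\mu(Q_\nu(\by),Q_\nu(\bz))$. Let $e_\nu$ be the largest Lipschitz constant of $E_\nu:=Q_\nu-\Pi$ in a single variable. Admissibility gives $|E_\nu|\le e_\nu$. We have
\[
E_{\nu+1}(\by,\bz)=E_\nu(\by)Q_\nu(\bz)+\Pi(\by)E_\nu(\bz)+\rho\big(Q_\nu(\by),Q_\nu(\bz)\big).
\]
By symmetry it is enough to vary a coordinate of $\by$, and we get
\[
e_{\nu+1}\le e_\nu+e_\nu+\delta(1+e_\nu)\le3e_\nu+\delta .
\]
Since $e_0=0$, it follows that $e_\nu\le4^\nu\delta$. Take $\nu=\lceil\log d\rceil\le d$, and let $P_M$ be $Q_\nu$ with its last $2^\nu-d$ arguments fixed at $1$. Then $e_\nu\le4^dM^{-4d}\le M^{-2d}$. The network consists of fewer than $2d$ copies of $\mu$, arranged in $\nu$ rows.
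\end{proof}

The main theorem follows from these two lemmas.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $1<\alpha\le2$, $\beta>\alpha$ and $1\le p\le\infty$, and let $B$ be given by \eqref{eq:B}. For every $\varepsilon>0$ there is an explicit architecture $\Arch_\varepsilon$ with
\[
L(\Arch_\varepsilon)\le20\,d\log d,\qquad
W(\Arch_\varepsilon)\le K(\alpha)\,B^{-d}\varepsilon^{-\frac1{\alpha-1}},
\]
such that for each $f\in\Uas$ an explicit network $\Phi_f$ with this architecture satisfies $\|f-\Phi_f\|_{\Wp}\le\varepsilon$.
\end{theorem}

\begin{proof}
Put
\[
a=\frac1{\beta-1},\qquad b=1-(\alpha-1)a=\frac{\beta-\alpha}{\beta-1},\qquad
\theta=(p+1)^{-1/p},\qquad \kappa=\frac{\theta\,2^{-\alpha-1}}{1-2^{-b}}.
\]
Then $a,b>0$ and $\frac12\le\theta\le1$, and \eqref{eq:B} reads
\begin{equation}\label{eq:B2}
B^{-d}=(1-2^{-a})^{-d}\,(d^{2\alpha}\kappa^d)^{\frac1{\alpha-1}}.
\end{equation}

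\emph{The network.} Let $N>0$ be a number to be fixed below. Define the budget $t_\bk$ of a level $\bk$ by
\[
t_\bk:=\max_{j\in[d]}t_{\bk,j},\qquad t_{\bk,j}:=N\,2^{-k_j-(1+a)\sum_{i\ne j}k_i}.
\]
Let $G_\bk:=0$ if $t_\bk<1$. Otherwise let $G_\bk:=P_M$ with $M=\lceil2\sqrt{t_\bk}\,\rceil$. In the first case $\|\partial_j(\Pi-G_\bk)\|_p=\theta^{d-1}$. In the second case this norm is at most $(4t_\bk)^{-d}$, by Lemma~\ref{lem:product}. So in both cases
\begin{equation}\label{eq:local}
\|\partial_j(\Pi-G_\bk)\|_p\le2\theta^d\min\{1,t_\bk^{-2}\}\le2\theta^d\min\{1,t_{\bk,j}^{-2}\}.
\end{equation}
We set
\[
\Phi_f:=\sum_{\bk\in\NN_0^d}q_\bk(f,G_\bk)
=\sum_{\bk:\,t_\bk\ge1}\ \sum_{\bs\in Z(\bk)}\lambda_{\bk,\bs}(f)\,G_\bk\circ\bphi_{\bk,\bs}.
\]
The last sum is finite; if it is empty, we take the zero network of depth $2$. Each $G_\bk\circ\bphi_{\bk,\bs}$ in it is computed by a network that does not depend on $f$, has size at most $Cd^2\sqrt{t_\bk}$, and has depth exactly $(8d+2)\lceil\log d\rceil+2\le20\,d\log d$. Parallelization gives one architecture $\Arch_\varepsilon$ of this depth for all the $\Phi_f$.

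In the two sums below, for a given $j$, we write $n=k_j$ and denote by $\bk'\in\NN_0^{d-1}$ the vector of the other coordinates of $\bk$. Then
\[
t_{\bk,j}=2^{-n}T,\qquad\text{where } T=T(\bk'):=N2^{-(1+a)|\bk'|_1}.
\]

\emph{The error.} Put $c_\alpha=2+(1-2^{1-\alpha})^{-1}$. For every $T>0$, summing two geometric series over $n\in\NN_0$ gives
\[
\sum_{n}2^{(1-\alpha)n}\min\Big\{1,\frac{4^n}{T^2}\Big\}
=T^{1-\alpha}\bigg(\sum_{2^n\le T}\Big(\frac{2^n}T\Big)^{3-\alpha}+\sum_{2^n>T}\Big(\frac T{2^n}\Big)^{\alpha-1}\bigg)
\le c_\alpha T^{1-\alpha}.
\]
By Lemma~\ref{lem:faber}, $f-\Phi_f=\sum_\bk q_\bk(f,\Pi-G_\bk)$. From \eqref{eq:block} and \eqref{eq:local} we obtain
\begin{align*}
\sum_\bk\|\partial_jq_\bk(f,\Pi-G_\bk)\|_p
&\le4(\theta2^{-\alpha-1})^d\sum_{\bk'}2^{-\alpha|\bk'|_1}\,c_\alpha T(\bk')^{1-\alpha}\\
&=4c_\alpha(\theta2^{-\alpha-1})^dN^{1-\alpha}\sum_{\bk'}2^{-b|\bk'|_1}
\ \le\ 4c_\alpha\kappa^dN^{1-\alpha}.
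\end{align*}
Thus the differentiated series converges absolutely in $L_p(\IId)$, and its sum is $\partial_j(f-\Phi_f)$. By \eqref{eq:norm}, we have $\|f-\Phi_f\|_{\Wp}\le\varepsilon$ for
\[
N:=\big(4c_\alpha d\,\kappa^d\varepsilon^{-1}\big)^{\frac1{\alpha-1}}.
\]

\emph{The size.} Each $t_\bk$ equals one of the $t_{\bk,j}$, and $\sum_{2^n\le T}\sqrt{2^nT}\le4T$. Therefore
\begin{align*}
W(\Arch_\varepsilon)
&\le Cd^2\sum_{j=1}^d\ \sum_{\bk:\,t_{\bk,j}\ge1}2^{|\bk|_1}\sqrt{t_{\bk,j}}
\ \le\ 4Cd^3\sum_{\bk'}2^{|\bk'|_1}T(\bk')\\
&=4Cd^3N\sum_{\bk'}2^{-a|\bk'|_1}
\ \le\ 4Cd^3N(1-2^{-a})^{-d}.
\end{align*}
Insert the value of $N$. The resulting exponent of $d$ is $3+\frac1{\alpha-1}$, which is at most $\frac{2\alpha}{\alpha-1}$ because $\alpha\le2$. In view of \eqref{eq:B2}, the size bound holds with $K(\alpha)=4C(4c_\alpha)^{1/(\alpha-1)}$.
\end{proof}

We now recover the theorem of D\~ung and Nguyen, including its assertion about $B$.

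\begin{corollary}[{\cite[Theorem 4.1]{DN21}}]\label{cor:DN}
In Theorem~\ref{thm:main}, suppose that $\varepsilon<d\,2^{-\alpha d}(1-2^{1-\alpha})^{-1}$, and put $\ell_\varepsilon=\max\{1,\log(\varepsilon^{-1})\}$. Then
\[
L(\Arch_\varepsilon)\le K_2(\alpha)\,\ell_\varepsilon\log d,\qquad
W(\Arch_\varepsilon)\le K(\alpha)\,B^{-d}\varepsilon^{-\frac1{\alpha-1}}\,\ell_\varepsilon .
\]
Further, put $\eta=(p+1)^{-\frac1{p\alpha}}2^{-1-\frac1\alpha}$ and $\tau=-\log(1-\eta)$. If
\begin{equation}\label{eq:beta}
\frac{\alpha-\tau}{1-\tau}<\beta<1+\frac1\tau,
\end{equation}
then there are $B_0>1$ and $d_0$, depending only on $\alpha,\beta,p$, such that $B\ge B_0$ for all $d\ge d_0$.
\end{corollary}

\begin{proof}
Since $d\le2^d$, the assumption on $\varepsilon$ gives
\[
(\alpha-1)d\le\log(\varepsilon^{-1})-\log(1-2^{1-\alpha}).
\]
So $d/\ell_\varepsilon$ is bounded in terms of $\alpha$, and both estimates follow from Theorem~\ref{thm:main}.

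As $0<\eta<\frac12$, we have $0<\tau<1$. The two inequalities in \eqref{eq:beta} then say that $b>\tau$ and $a>\tau$. Hence $1-2^{-a}$ and $1-2^{-b}$ both exceed $1-2^{-\tau}=\eta$, and
\[
\lim_{d\to\infty}B^{\alpha-1}=(1-2^{-a})^{\alpha-1}(1-2^{-b})\,\eta^{-\alpha}>1.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:DN}
The wording of the corollary differs from that of \cite{DN21} in four points.
\begin{enumerate}
\item[(i)] The threshold $\varepsilon_0$ in \cite{DN21} is the minimum of three numbers, two of which are $1$ and $d\,2^{-\alpha d}(1-2^{1-\alpha})^{-1}$. So the whole range $0<\varepsilon<\varepsilon_0$ is covered.
\item[(ii)] The bounds there are written with $\log(\varepsilon^{-1})$, which equals $\ell_\varepsilon$ for $\varepsilon\le\frac12$. Near $\varepsilon=1$ the logarithm has to be read as $\ell_\varepsilon$, since every network has depth at least $2$ and $\varepsilon_0$ can equal $1$ (for instance when $d=2$, $\alpha=1.1$, $p=\infty$).
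\item[(iii)] The value $\beta=\alpha$ is formally allowed there. Then $B=0$, the size bound is void, and the networks for any $\beta>\alpha$ satisfy the other assertions.
\item[(iv)] Condition \eqref{eq:beta} is accompanied there by $2^{1/\alpha}-(p+1)^{-1/(p\alpha)}/2>1$. This is equivalent to $\tau<1/\alpha$, and says only that the interval in \eqref{eq:beta} is nonempty.
\end{enumerate}
\end{remark}

\begin{remark}
For $N=2^m$, the condition $t_\bk\ge1$ reads $\beta|\bk|_1-\max_ik_i\le(\beta-1)m$. This is the notched index set of \cite{DN21}. Our proof treats it as the union of the $d$ overlapping simplices $\{t_{\bk,j}\ge1\}$, of which only the $j$th matters for $\partial_j$. That is why the notch never has to be examined.
\end{remark}

\subsection{Lower bounds}\label{sec:lower}

This subsection is not needed for the main theorem. It reproves the lower bounds of \cite[Subsection 4.2]{DN21}, to show how little room Theorem~\ref{thm:main} leaves. The method is that of \cite{Ya17,GKP20,DN21}. We use a difference with a fixed step, which avoids any discussion of the affine pieces of a network.

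Like \cite{DN21}, we rely here on the known bounds for the VC-dimension \cite[Theorem 8.7]{AB09}, \cite{BHLM19}: if $\Phi$ ranges over the networks with a given architecture of depth $L$ and size at most $W$, where $W\ge2$, and $\omega\in\RR$, then the sets $\{\Phi>\omega\}$ shatter at most $C\min\{W^2,LW\log W\}$ points.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $1<\alpha\le2$, $0<\varepsilon<24^{-d}$ and $X=(24^d\varepsilon)^{-1/(\alpha-1)}$. Suppose that each $f\in\Uas$ is within $\varepsilon$, in the norm of $\mathring W^1_\infty$, of a network with the architecture $\Arch$. Then
\[
W(\Arch)\ge c\sqrt X\qquad\text{and}\qquad
W(\Arch)\ge\frac{c\,(\alpha-1)X}{L(\Arch)\log(\varepsilon^{-1})}.
\]
\end{theorem}

\begin{proof}
Let $n=\lfloor X\rfloor\ge X/2$. Let $\psi(t)=t^2(1-t)^2$ on $\II$ and $\psi=0$ elsewhere. For $\by=(y_0,\dots,y_{n-1})\in\{0,1\}^n$ put
\[
u(t)=\frac{n^{-\alpha}}2\sum_{i=0}^{n-1}y_i\psi(nt-i),\qquad
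f_\by(\bx)=u(x_1)\prod_{j=2}^d\frac{x_j(1-x_j)}2 .
\]
The function $\psi'$ is $2$-Lipschitz and $0\le\psi\le\frac1{16}$, so $|\Delta_h^2u|\le n^{-\alpha}\min\{(nh)^2,1\}\le h^\alpha$. The other factors have second difference $-h^2$, and all factors are bounded by $1$. Hence $f_\by\in\Uas$.

Write $DF(\bx)=F(x_1+\frac1{2n},x_2,\dots,x_d)-F(\bx)$, and let $\bx^i=(\frac in,\frac12,\dots,\frac12)$ and $\omega=8^{-d-1}n^{-\alpha}$. Then $Df_\by(\bx^i)=2\omega y_i$. If $\Phi$ approximates $f_\by$ as assumed, then the continuous function $f_\by-\Phi$ is $\varepsilon$-Lipschitz in $x_1$, and so
\[
|D\Phi(\bx^i)-2\omega y_i|\le\frac\varepsilon{2n}\le\frac{24^{-d}n^{-\alpha}}2<\omega .
\]
Thus the sets $\{D\Phi>\omega\}$ shatter the $n$ points $\bx^i$.

Put $W=W(\Arch)$ and $L=L(\Arch)$. Each $D\Phi$ is computed by two parallel copies of $\Arch$, with at most $W$ additional biases for the shift. Therefore $X\le C\min\{W^2,LW\log(3W)\}$. This gives the first bound. It also gives $W\ge cX/(L\log(2X))$ when $W\le X$, and that inequality is trivial when $W>X$. Finally, $\log(2X)\le\log(\varepsilon^{-1})/(\alpha-1)$.
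\end{proof}

\section{Concluding remarks}\label{sec:end}

The theorem of D\~ung and Nguyen follows from one estimate for a level of the Faber series, a product network, and geometric sums. The proof also explains the form of $B$. The factor $1-2^{-1/(\beta-1)}$ comes from summing the costs, the factor $1-2^{-(\beta-\alpha)/(\beta-1)}$ from summing the errors, $2^{\alpha+1}$ from the Faber coefficients, and $(p+1)^{1/p}$ from the norm of $\partial_j\Pi$.

The resulting networks have a depth that does not depend on $\varepsilon$. Only their last layer depends on $f$, and it does so linearly. For $p=\infty$ and fixed $d$, Theorem~\ref{thm:lower} shows that their size is optimal among architectures of bounded depth, up to one factor $\log(\varepsilon^{-1})$.

\end{document}
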